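# Worst-Case vs. I.I.D. Data for Maximum Likelihood in On-line Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum likelihood ("follow the leader") strategy for prediction with log loss in a $k$-dimensional exponential family, with outcomes in a compact set $K$. Its regret is logarithmic, and for i.i.d. data the coefficient of $\log n$ has a simple formula. We ask whether an individual sequence can be worse than every i.i.d. source on $K$. We first determine the exact worst-case coefficient. We then prove that it is at most $k$ times the largest i.i.d. coefficient, and that the factor $k$ is optimal in every dimension. The two coefficients agree for all exponential families if and only if the convex hull of $K$ is an ellipsoid. The sequences that separate them drive the estimator around a loop, periodically in $\log n$. Finally, when $K$ is convex, no regularizer reduces the worst-case coefficient, although a plug-in strategy exists that guarantees the i.i.d. coefficient on all sequences.

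## 1 Introduction

In on-line density estimation, a forecaster who has seen $x^t=x_1,\ldots,x_t$ announces a distribution $P(\cdot\mid x^t)$ and then pays $-\log P(x_{t+1}\mid x^t)$. The *regret* is the total payment minus that of the best distribution in a given model. Our model is a $k$-dimensional exponential family. The *maximum likelihood* (ML) strategy predicts with the member of the family that fits the past best. It is the basic *plug-in* strategy, meaning one whose predictions stay inside the model.

Suppose the outcomes are i.i.d. from a distribution $Q$ with mean $\mu$, which need not belong to the model. Then the regret of ML grows as $\frac12\mathrm{Tr}\{I(\mu)\mathrm{Cov}_Q(x)\}\log n$, where $I$ is the Fisher information. Kotłowski and Grünwald (2011) considered arbitrary bounded sequences. They proved a logarithmic upper bound, and for $k=1$ a lower bound with a smaller coefficient, obtained by sampling i.i.d. data. Is anything lost by sampling? In other words, *is the worst case for ML an i.i.d. source?*

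Fix a compact set $K$ of outcomes. Let $c_{\rm iid}$ be the largest coefficient of $\log n$ over i.i.d. sources on $K$, and $c_{\rm ML}$ the largest over individual sequences. We assume that the running averages eventually stay in a fixed compact part of the mean-value space, which is automatic when $K$ lies in that space. Theorem 1 identifies $c_{\rm ML}$ as the value of an average-reward control problem. Our main results are then as follows.

1. We always have $c_{\rm iid}\le c_{\rm ML}\le k\,c_{\rm iid}$ (Theorem 2).
2. For every $k$, the factor $k$ cannot be lowered, even with only $k+1$ possible outcomes (Theorem 4).
3. The equality $c_{\rm ML}=c_{\rm iid}$ holds for all exponential families if and only if the convex hull of $K$ is an ellipsoid (Theorems 2 and 5).

So the answer is yes in one dimension and on balls, but no in general. A gap already appears in a trinomial model with three outcomes. For $k$ independent Poisson counts, the ratio can be at least of order $\sqrt{k/\log k}$.

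The mechanism is geometric. When the data pull the estimator in some direction, the regret gains or loses a term that is a line integral along the path of the estimator. On a line these terms cancel on the way back, but around a loop they need not. A regularizer changes the integrand by a gradient, whose integral around any loop is zero. Theorem 6 makes this rigorous for convex $K$ and arbitrary time-varying regularizers. Since another plug-in strategy guarantees $c_{\rm iid}$, there are problems on which *every* regularized version of ML is worse than that strategy by a factor arbitrarily close to $k$.

**Related Work.** Freund (1996) and Azoury and Warmuth (2001) bounded the regret of ML-type strategies in Bernoulli, Gaussian and Gamma models. The i.i.d. coefficient for $k=1$ is due to Grünwald and de Rooij (2005), and Grünwald and Kotłowski (2010) extended the lower bound to all plug-in strategies. The second-order expansion from which we start also underlies Kotłowski et al. (2010) and Kotłowski and Grünwald (2011). We know of no earlier exact worst-case coefficient for general families, nor of a separation from the i.i.d. coefficient. Abernethy et al. (2009) compare i.i.d. and general adversaries for the minimax value of a game, whereas we fix the strategy.

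Our control problem has the form of Mañé's critical value in Lagrangian dynamics. From that theory we borrow closed measures, their duality with potentials, and their smoothing into flows (Mañé, 1996; Contreras et al., 1998; Bangert, 1999). The potential in Theorem 2 is the universal barrier of interior-point theory (Nesterov and Nemirovskii, 1994; Güler, 1996).

For linear losses on symmetric domains, a suitable regularizer is nearly optimal (Srebro et al., 2011). Gravin et al. (2017) showed that families of multiplicative weights algorithms miss the optimal constant for expert advice. Exactness of differential forms also appears in Soleymani et al. (2026), who ask against which deviations gradient methods have small regret.

Section 2 fixes notation, and Section 3 computes the worst-case regret. Section 4 compares it with the i.i.d. regret. Section 5 gives examples, Section 6 treats regularization, and Section 7 concludes.

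## 2 Notation and Definitions

### 2.1 Exponential Family

We consider a regular, minimal exponential family in canonical form, $P_\theta(x)=e^{\theta^Tx-\psi(\theta)}h(x)$, with $x\in\mathcal X\subseteq\mathbb R^k$ and $\theta\in\Theta$. The following facts are standard (Barndorff-Nielsen, 1978). The mean-value space $\Xi=\nabla\psi(\Theta)$ is the interior of the convex hull of the support. The convex conjugate $\psi^*$ is smooth on $\Xi$. The natural parameter with mean $\mu$ is $\theta(\mu)=\nabla\psi^*(\mu)$, and
$$I(\mu)=\nabla^2\psi^*(\mu)=\mathrm{Cov}_\mu(x)^{-1}.$$
The KL divergence $D(\mu\|\mu')$ is the Bregman divergence of $\psi^*$. We write $\mathrm{Id}$ for the identity matrix, and "smooth" means $C^\infty$.

### 2.2 Sequential Prediction

Let $K\subseteq\mathcal X$ be compact, with convex hull $C$. Let $M\subseteq C\cap\Xi$ be compact and convex, with nonempty interior. The model is $\{P_\theta:\theta\in\Theta_0\}$, where $\Theta_0\subset\Theta$ is compact, convex, and contains $\theta(M)$ in its interior. The regret and the worst-case regret of a strategy $P$ are
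$$\mathcal R(P;x^n)=-\sum_{t=1}^n\log P(x_t\mid x^{t-1})+\max_{\theta\in\Theta_0}\log P_\theta(x^n),\qquad \mathcal R(P;n)=\sup_{x^n\in K^n}\mathcal R(P;x^n).$$

Write $\bar x_t$ for the average of $x^t$. A sequence in $K$ is *admissible* if $\bar x_t\in M$ for all large $t$. The strategy $P_{\rm ML}$ predicts $x_{t+1}$ with the maximizer of the likelihood over $\Theta_0$, which is $\theta(\bar x_t)$ whenever $\bar x_t\in M$. Its first prediction is an arbitrary member of the model.

If $C\subset\Xi$, we may take $M=C$, and then every sequence in $K$ is admissible. We call this the *unrestricted case*. All our separations hold in this case. A smaller $M$ allows outcomes on the boundary of $\Xi$, as in the Bernoulli model.

### 2.3 Two Coefficients

Put
$$L(\mu,x)=\tfrac12(x-\mu)^TI(\mu)(x-\mu).$$
For a distribution $Q$ on $K$, let $\mu_Q$ be its mean, and define
$$c_{\rm iid}=\max_{Q:\,\mu_Q\in M}\mathbb E_Q L(\mu_Q,x).\tag{1}$$
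A distribution $\pi$ of pairs $(\mu,x)\in M\times K$ is *closed* if $\mathbb E_\pi[\nabla f(\mu)^T(x-\mu)]=0$ for every smooth $f:\mathbb R^k\to\mathbb R$. Define
$$c_{\rm ML}=\max_{\pi\text{ closed}}\mathbb E_\pi L=\inf_{f}\ \max_{\mu\in M,\,x\in K}\left\{L(\mu,x)-\nabla f(\mu)^T(x-\mu)\right\}.\tag{2}$$
The second equality is the minimax theorem (Sion, 1958) for $\mathbb E_\pi[L-\nabla f(\mu)^T(x-\mu)]$. This expression is affine in $f$, and it is affine and continuous in $\pi$ on the weakly compact set of all distributions on $M\times K$. Its infimum over $f$ is $-\infty$ unless $\pi$ is closed. Both coefficients are invariant under invertible affine changes of the statistic $x$.

We use two kinds of closed distributions. First, $\mu$ may be constant and equal to the mean of $x$. This shows that $c_{\rm iid}\le c_{\rm ML}$.

Second, let $x(s)\in K$ be periodic and piecewise constant. Then
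$$\gamma(s)=\int_0^\infty e^{-r}x(s-r)\,dr\in C$$
is the periodic solution of $\gamma'=x-\gamma$. We call $(\gamma,x)$ a *cycle*. If $\gamma$ stays in $M$, the law of $(\gamma(s),x(s))$ for $s$ uniform over a period is closed, because $\nabla f(\gamma)^T(x-\gamma)$ is the derivative of $f(\gamma)$. Hence
$$c_{\rm ML}\ \ge\ \text{the average of }L(\gamma(s),x(s))\text{ over a period}.\tag{3}$$
The variable $s$ is logarithmic time: the corresponding data are $x_t=x(\log t)$.

## 3 Exact Regret of the ML Strategy

We show in this section that (1) and (2) have the meaning announced in the introduction. We begin with three propositions.

**Proposition 1** *If $\bar x_t,\bar x_{t+1}\in M$, then, uniformly over such data,*
$$\mathcal R(P_{\rm ML};x^{t+1})-\mathcal R(P_{\rm ML};x^t)=\frac{L(\bar x_t,x_{t+1})}{t+1}+O(t^{-2}).$$

**Proof:** The left side equals
$$\log P_{\theta(\bar x_{t+1})}(x^{t+1})-\log P_{\theta(\bar x_t)}(x^{t+1})=(t+1)D(\bar x_{t+1}\|\bar x_t).$$
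Now use $\bar x_{t+1}-\bar x_t=(x_{t+1}-\bar x_t)/(t+1)$ and expand $\psi^*$ to second order. Its third derivatives are bounded on $M$. ■

If the data are i.i.d. from $Q$ with $\mu_Q\in\mathrm{int}\,M$, the strong law and summation by parts now give $\mathcal R(P_{\rm ML};x^n)/\log n\to\mathbb E_QL(\mu_Q,x)$ almost surely. The supremum of these limits is $c_{\rm iid}$.

**Proposition 2** *For every $\epsilon>0$ there is a closed $\pi$ with $\mathbb E_\pi L\ge c_{\rm ML}-\epsilon$ and the following properties. The marginal of $\mu$ has a smooth density $\rho$ with compact support in $\mathrm{int}\,M$. Moreover, $\mathbb E_\pi[x\mid\mu]=\mu+v(\mu)$, where $v$ is smooth, compactly supported, and $\mathrm{div}(\rho v)=0$.*

**Proof:** Every compact subset of $\mathrm{int}\,C$ lies in a polytope with vertices in $K$. By triangulating it, we can measurably assign to each point $z$ of the subset a distribution $Q_z$ on $K$ with mean $z$.

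Let $(\mu,x)$ have a maximizing law in (2). Independently, let $z$ have a smooth density with compact support in $\mathrm{int}\,M$. For small $\eta>0$, set $\mu'=(1-\eta)\mu+\eta z$. Let $x'=x$ with probability $1-\eta$, and otherwise draw $x'$ from $Q_z$. Then
$$\mathbb E[x'-\mu'\mid\mu,x,z]=(1-\eta)(x-\mu).$$
Applying closedness to $\mu\mapsto f((1-\eta)\mu+\eta z)$, for each $z$, shows that the law of $(\mu',x')$ is closed.

Let $\kappa$ be the density of $\eta z$. The density of $\mu'$ is $\rho_0(w)=\mathbb E\,\kappa(w-(1-\eta)\mu)$, and
$$J(w):=\rho_0(w)\,\mathbb E[x'-\mu'\mid\mu'=w]=(1-\eta)\,\mathbb E[\kappa(w-(1-\eta)\mu)(x-\mu)].$$
Both functions are smooth and compactly supported in $\mathrm{int}\,M$. Closedness says that $\mathrm{div}\,J=0$.

Finally, with probability $\eta$ replace the pair by $(\mu'',x'')$. Here $\mu''$ has a smooth density that is compactly supported in $\mathrm{int}\,M$ and positive on $\mathrm{supp}\,\rho_0$, and $x''\sim Q_{\mu''}$. The resulting law $\pi$ is closed. Its marginal density $\rho$ is positive on $\mathrm{supp}\,J$, so $v=(1-\eta)J/\rho$, extended by zero, is smooth. As $\eta\to0$, we have $\mathbb E_\pi L\to c_{\rm ML}$. ■

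**Proposition 3** *Let $\epsilon,\rho,v$ be as above. There are a random path $w$, points $w_t=w(\log t)$ each with density $\rho$, and outcomes $x_t\in K$ that are independent given $w$, such that*
$$\mathbb E[\bar x_t\mid w]=w_t,\qquad \mathbb E[x_{t+1}\mid w]=w_t+v(w_t)+O(1/t),$$
$$\mathbb E\,L(w_t,x_{t+1})\ge c_{\rm ML}-\epsilon-O(1/t).$$

**Proof:** Draw $w(0)$ from $\rho$ and solve $w'=v(w)$ on $\mathbb R$. Since $\mathrm{div}(\rho v)=0$, every $w(s)$ has density $\rho$, by Liouville's theorem. Independently for each $t$, draw $r_t$ uniformly from $(t-1,t)$, and draw $x_t$ from $\pi(\cdot\mid\mu=w(\log r_t))$.

The derivative of $r\,w(\log r)$ is $w(\log r)+v(w(\log r))$. Therefore $\mathbb E[x_1+\cdots+x_t\mid w]=tw_t$. The other two claims hold because $w(\log r_{t+1})=w_t+O(1/t)$ and $(w(\log r_{t+1}),x_{t+1})$ has law $\pi$. ■

**Theorem 1** *The worst-case coefficient of the ML strategy is $c_{\rm ML}$:*
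$$\sup_{\text{admissible }x_1,x_2,\ldots}\ \limsup_{n\to\infty}\frac{\mathcal R(P_{\rm ML};x^n)}{\log n}=c_{\rm ML}.$$
*In the unrestricted case, moreover, $\mathcal R(P_{\rm ML};n)=(c_{\rm ML}+o(1))\log n$.*

**Proof:** By (2), some smooth $f$ satisfies $L(\mu,x)\le c_{\rm ML}+\epsilon+\nabla f(\mu)^T(x-\mu)$ on $M\times K$. Also,
$$\frac{\nabla f(\bar x_t)^T(x_{t+1}-\bar x_t)}{t+1}=f(\bar x_{t+1})-f(\bar x_t)+O(t^{-2}).\tag{4}$$
Summing Proposition 1 therefore bounds the regret by $(c_{\rm ML}+\epsilon)\log n+O(1)$. In the unrestricted case, the $O(1)$ term does not depend on the sequence.

For the lower bound, use the sequence of Proposition 3. Hoeffding's inequality and the Borel–Cantelli lemma give $\bar x_t-w_t\to0$ almost surely, so the sequence is almost surely admissible. Extend $L$ to a Lipschitz function on $C\times K$, and put
$$Y_n=\frac1{\log n}\sum_{t=1}^{n-1}\frac{L(\bar x_t,x_{t+1})}{t+1}.$$
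Since $\mathbb E\|\bar x_t-w_t\|=O(t^{-1/2})$, we have $\liminf\mathbb EY_n\ge c_{\rm ML}-\epsilon$. In the unrestricted case, Proposition 1 turns this into the required bound on $\mathcal R(P_{\rm ML};n)$. In general, the $Y_n$ are uniformly bounded, so Fatou's lemma gives $\mathbb E\limsup Y_n\ge c_{\rm ML}-\epsilon$. Thus $\limsup Y_n\ge c_{\rm ML}-\epsilon$ for some admissible sequence, and Proposition 1 applies to it. ■

## 4 Worst-Case Regret and I.I.D. Regret

We first bound the gap. The idea is that a large value of $L(\mu,x)$ can also be exploited by an i.i.d. source, to the extent that a distribution with mean $\mu$ can put mass on $x$.

**Theorem 2** *We have $c_{\rm ML}\le k\,c_{\rm iid}$. If $C$ is an ellipsoid, then $c_{\rm ML}=c_{\rm iid}$.*

**Proof:** Let $\mu\in\mathrm{int}\,M$ and $x\in K$, with $x\ne\mu$. Extend the segment from $x$ through $\mu$ until it meets the boundary of $C$, at $x'$. Write $\mu=px+(1-p)x'$, where $0<p<1$.

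Put mass $p$ on $x$, and distribute the remaining mass over $K$ with mean $x'$. Since $L$ is convex in its second argument,
$$c_{\rm iid}\ge pL(\mu,x)+(1-p)L(\mu,x')=\frac p{1-p}L(\mu,x).\tag{5}$$
Suppose that for some $\nu\ge1$ a smooth $f$ on $\mathrm{int}\,C$ satisfies
$$\nabla f(\mu)^T(x-\mu)\ge 1/p-\nu\tag{6}$$
for all such pairs. Then (5) gives
$$L(\mu,x)\le c_{\rm iid}\left(\nu-1+\nabla f(\mu)^T(x-\mu)\right),$$
which also holds when $x=\mu$. Integrate against the law in Proposition 2. Its $\mu$-marginal has compact support in $\mathrm{int}\,C$, so the gradient term has mean zero. Letting $\epsilon\to0$ gives $c_{\rm ML}\le(\nu-1)c_{\rm iid}$.

We now obtain (6) with $\nu=k+1$. Let $\mathcal A\subset\mathbb R^{k+1}$ be the cone of affine functions that are nonnegative on $C$, and set
$$f(\mu)=-\log\int_{\mathcal A}e^{-a(\mu)}\,da.$$
Then $\nabla f(\mu)^T(x-\mu)=\mathbb E[a(x)-a(\mu)]$, where $a$ has density proportional to $e^{-a(\mu)}$ on $\mathcal A$. Write $a=sb$ with $s=a(\mu)$. The variable $s$ has a Gamma distribution with mean $k+1$. Independently, $b$ is uniform on the $k$-dimensional convex body $\mathcal B=\{b\in\mathcal A:b(\mu)=1\}$. Hence
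$$\nabla f(\mu)^T(x-\mu)=(k+1)\,\mathbb E\,b(x)-(k+1).$$
By Minkowski's centroid inequality (Bonnesen and Fenchel, 1934), the average of a nonnegative affine function on a $k$-dimensional convex body is at least $1/(k+1)$ times its maximum. Thus $(k+1)\mathbb E\,b(x)\ge\max_{\mathcal B}b(x)$. A supporting hyperplane at $x'$ gives $b\in\mathcal B$ with $b(x')=0$, and this $b$ has $b(x)=1/p$. This proves (6).

If $C$ is an ellipsoid, we may assume it is the unit ball. Put
$$f(\mu)=\log(1-\|\mu\|^2),\qquad p_0=\frac{1-\|\mu\|^2}{2(1-\mu^Tx)}\in(0,1).$$
Then $\|\mu-p_0x\|^2\le\|\mu\|^2-2p_0\mu^Tx+p_0^2=(1-p_0)^2$, so $p\ge p_0$. Since $\nabla f(\mu)^T(x-\mu)=1/p_0-2$, inequality (6) holds with $\nu=2$. ■

Both parts of the theorem are sharp. To show this we need families with a prescribed Fisher information. For a matrix-valued function $H$, write $c_{\rm iid}[H]$ and $c_{\rm ML}[H]$ for (1) and (2) with $M=C$ and with $H$ in place of $I$.

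**Lemma 3** *Let $\Phi$ be smooth and convex on $\mathbb R^k$, with a bounded Lipschitz Hessian $H$, and suppose $c_{\rm iid}[H]>0$. There are regular exponential families with $\mathcal X=\Xi=\mathbb R^k$ for which, in the unrestricted case, $c_{\rm ML}/c_{\rm iid}$ is arbitrarily close to $c_{\rm ML}[H]/c_{\rm iid}[H]$.*

**Proof:** Both coefficients are positively homogeneous in $H$ and continuous under uniform convergence. By adding a small quadratic to $\Phi$, we may assume $H\succeq\delta\,\mathrm{Id}$ for some $\delta>0$.

Take $h=e^{-N\Phi}$ with respect to Lebesgue measure. Then $\Theta=\Xi=\mathbb R^k$, and the negative log-density of every member has Hessian $NH$. For a density $e^{-U}$ with $\nabla^2U$ bounded and uniformly positive definite, the Cramér–Rao inequality for location and the inequality of Brascamp and Lieb (1976) give
$$(\mathbb E\nabla^2U)^{-1}\preceq\mathrm{Cov}(x)\preceq\mathbb E[(\nabla^2U)^{-1}].$$
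In particular, $\mathbb E_\mu\|x-\mu\|^2\le k/(N\delta)$. Because $H$ and $H^{-1}$ are Lipschitz, the two bounds yield $N\,\mathrm{Cov}_\mu(x)=H(\mu)^{-1}+O(N^{-1/2})$, uniformly in $\mu$. Thus $I/N\to H$ uniformly as $N\to\infty$. ■

**Theorem 4** *Let $C$ be a $k$-dimensional simplex. In the unrestricted case, the supremum of $c_{\rm ML}/c_{\rm iid}$ over exponential families equals $k$.*

In the construction, one coordinate serves as a clock. The Fisher information is large in each of the other coordinates only at a particular reading of the clock. An i.i.d. source must choose one reading, whereas a cycle visits all of them.

**Proof:** By Theorem 2 only the lower bound is needed, and we may take $k\ge2$. Let the vertices be $0,e_1,\ldots,e_k$. They belong to $K$. Write $\mu=(u_1,\ldots,u_{k-1},z)$. Fix $\delta>0$ and choose the following smooth functions on $\mathbb R$.

* Nonnegative $\chi_0,\ldots,\chi_{k-1}$, compactly supported in $(0,1)$, whose sum is at most $1$ and equals $1$ on $[\frac13,\frac23]$. For $i\ge1$, the supports are disjoint intervals in $(\frac13,\frac23)$ of total length at most $\delta$, and $\chi_i=1$ near some point $z_i$.
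* A function $\Phi_0$ with $\Phi_0''(z)=\chi_0(z)/(z(1-z))$.
* A bounded $b$ with $b'$ compactly supported in $(0,\infty)$, such that $-\delta\le ub''(u)\le1$ everywhere and $ub''(u)=1$ near $[1,4]$. To obtain it, take $b'(u)=\beta(\log u)$, where the compactly supported function $\beta$ rises with slope one across $[0,\log4]$ and then descends slowly.
* A convex $g$ with $g''$ compactly supported in $(0,\infty)$, such that $ug''(u)\le2\delta$, with equality on $\mathrm{supp}\,b'$.

For small $\epsilon>0$, define
$$\Phi(\mu)=\frac\delta2\|\mu\|^2+\Phi_0(z)+\epsilon\sum_{i<k}\big(g(u_i/\epsilon)+\chi_i(z)\,b(u_i/\epsilon)\big).$$
Below, $O(\cdot)$ may depend on $\delta$ and the chosen functions, but not on $\epsilon$. The nonzero entries of the Hessian are, for $i<k$,
$$H_{ii}=\delta+\frac{g''(u_i/\epsilon)+\chi_i(z)b''(u_i/\epsilon)}\epsilon,\qquad H_{ik}=\chi_i'(z)b'(u_i/\epsilon),\qquad H_{kk}=\delta+\Phi_0''(z)+O(\epsilon).$$
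We always have $H_{ii}\ge\delta$ and $H_{ik}=O(1)$. Where $H_{ik}\neq0$, we have $0<u_i=O(\epsilon)$ and $H_{ii}-\delta\ge\delta/u_i$. So for every vector $\xi$,
$$2|H_{ik}\xi_i\xi_k|\le(H_{ii}-\delta)\xi_i^2+O(\epsilon)\xi_k^2.$$
Thus $\Phi$ is convex for small $\epsilon$. Its Hessian is bounded and Lipschitz.

*I.i.d. sources.* Replacing $x$ by a random vertex with mean $x$ cannot decrease (1). A distribution on the vertices with mean $\mu$ has covariance $\mathrm{diag}(\mu)-\mu\mu^T$. Hence
$$2\,\mathbb E_QL\le\sum_{i<k}u_iH_{ii}+z(1-z)H_{kk}+O(\epsilon)\le\sum_{i=0}^{k-1}\chi_i(z)+2k\delta+O(\epsilon).$$
It follows that
$$2c_{\rm iid}[H]\le1+2k\delta+O(\epsilon).\tag{7}$$

*A cycle.* Play $e_k$ for time $\log2$, and then $0$ for time $\log2$. On this cycle $z$ rises from $\frac13$ to $\frac23$ and returns. For each $i<k$, insert a burst of $e_i$ of duration $3\epsilon$ at the moment when $z$ rises through $z_i$. The insertions change the period and the $z$-coordinate by $O(\epsilon)$.

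The coordinate $u_i$ gains $3\epsilon+O(\epsilon^2)$ during its burst, and is divided by $4+O(\epsilon)$ before the next one. During the burst, $u_i/\epsilon$ therefore runs from $1+O(\epsilon)$ to $4+O(\epsilon)$. There we have $H_{ii}\ge1/u_i$, so $2L\ge(1-u_i)^2/u_i-O(1)$. Since $ds=du_i/(1-u_i)$, each burst contributes at least $\log4-O(\epsilon)$ to $\int2L\,ds$.

Outside the bursts, $2L\ge\Phi_0''(z)(dz/ds)^2-O(\epsilon)$. Here $dz/ds$ equals $1-z$ on the way up and $-z$ on the way down. The contribution is at least
$$\int_{1/3}^{2/3}\chi_0(z)\Big(\frac1z+\frac1{1-z}\Big)dz-O(\epsilon)\ge\log4-6\delta-O(\epsilon).$$
The period is $\log4+O(\epsilon)$, so (3) gives $2c_{\rm ML}[H]\ge k-5\delta-O(\epsilon)$. Compare this with (7), let $\epsilon\to0$ and then $\delta\to0$, and apply Lemma 3. ■

**Theorem 5** *Let $K\subset\mathbb R^k$ be compact. Suppose that its convex hull $C$ has nonempty interior and is not an ellipsoid. Then some regular exponential family on $\mathbb R^k$ has $c_{\rm ML}>c_{\rm iid}$ in the unrestricted case.*

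**Proof:** We select three outcomes, make the uniform distribution on them a nearly optimal i.i.d. source, and then improve on it by a short cycle.

*Step 1: three outcomes.* Choose coordinates in which the ellipsoid $E$ of least volume containing $C$ is a ball. Let $S=C\cap\partial E$. The points of $S$ are extreme in $C$, so $S\subseteq K$. By John's theorem (John, 1948), $S$ is not contained in a hyperplane. Also $S\ne\partial E$, because $C\neq E$.

Some two-dimensional plane $\Pi$ meets $S$ in at least three points but not in a whole circle. Otherwise, $S$ would contain the circle through any three of its points. Stereographic projection from a point of $S$ would then map the rest of $S$ onto a set containing the line through any two of its points, that is, onto an affine subspace. So $S$ would lie in a hyperplane or equal $\partial E$, a contradiction.

Let $a_1,a_2$ be the endpoints of a maximal open arc of $\partial E\cap\Pi$ that misses $S$. Let $a_3$ be a third point of $S\cap\Pi$. Define $q_1(x)=\mathrm{dist}(x,\Pi)^2$. Let $q_2$ be a product of two affine functions whose zero sets in $\Pi$ are the line $a_1a_2$ and the tangent to the circle at $a_3$. With the appropriate sign, $q_2\ge0$ on $S\cap\Pi$, with equality exactly at $a_1,a_2,a_3$.

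Translate so that $a_1+a_2+a_3=0$. Let $Q_0$ be uniform on these points, and put $R=\max\|a_i\|$. Then $E=\{q_0\ge0\}$, where
$$q_0(x)=V+g^Tx-\tfrac12\|x\|^2,\qquad V=\tfrac12\mathbb E_{Q_0}\|x\|^2>0,$$
for some $g\in\mathbb R^k$.

*Step 2: a cubic form.* Indices are taken modulo $3$. We claim that some symmetric trilinear form $T$ satisfies
$$g+\tfrac12\mathbb E_{Q_0}T(x,x,\cdot)=0,\qquad G(T):=\frac1{36}\sum_iT(a_i,a_i,a_{i-1}-a_{i+1})\ge2+R^4.\tag{8}$$
For $w\in\mathbb R^k$, the form with $T(x,x,x)=3\|x\|^2w^Tx$ has
$$\mathbb E_{Q_0}T(x,x,\cdot)=\mathbb E_{Q_0}\big[\|x\|^2\mathrm{Id}+2xx^T\big]w.$$
The matrix is invertible, so the first condition can be met.

Next choose linear forms $\ell_1,\ell_2,\ell_3$ with sum zero, such that $\ell_j$ takes the values $0,1,-1$ at $a_j,a_{j+1},a_{j+2}$. The form $T_0=\sum_j\ell_j^{\otimes3}$ has $\mathbb E_{Q_0}T_0(x,x,\cdot)=\frac23\sum_j\ell_j=0$ and $G(T_0)=\frac16$. Adding a large multiple of $T_0$ gives (8).

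*Step 3: a quadratic form.* Let $\mathcal Q$ be the weakly compact set of distributions on $S$ with mean zero. Define the continuous function
$$F(Q)=\frac1{2V}\left\|g+\tfrac12\mathbb E_QT(x,x,\cdot)\right\|^2,$$
so that $F(Q_0)=0$. On the set $\{Q\in\mathcal Q:\mathbb E_Qq_1=0\}$, we have $\mathbb E_Qq_2\ge0$, with equality only at $Q_0$. By compactness, $F(Q)-N_2\mathbb E_Qq_2<1$ on this set for some $N_2$. By compactness again, for some $N_1$,
$$F(Q)-\mathbb E_Q[N_1q_1+N_2q_2]<1\qquad\text{on all of }\mathcal Q.$$
Let $\frac12x^TAx$, with $A$ symmetric, be the quadratic part of $N_1q_1+N_2q_2$. Put $\alpha=\frac12\mathbb E_{Q_0}x^TAx$. The polynomial $N_1q_1+N_2q_2$ has expectation zero under $Q_0$, and all members of $\mathcal Q$ have the same mean. Therefore
$$F(Q)-\tfrac12\mathbb E_Qx^TAx<1-\alpha\qquad(Q\in\mathcal Q).\tag{9}$$

*Step 4: the convex function.* Let $\chi$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Set
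$$\Phi(\mu)=\epsilon\sqrt{1+\|\mu\|^2/\epsilon}+\chi(\mu/\sqrt\epsilon)\left(\tfrac16T(\mu,\mu,\mu)-\tfrac\epsilon2\mu^TA\mu\right).$$
With $\sigma=(1+\|\mu\|^2/\epsilon)^{-1/2}$, the first term has Hessian $\sigma\,\mathrm{Id}-\sigma^3\mu\mu^T/\epsilon$. Its eigenvalues lie in $[\sigma^3,\sigma]$. The second term has Hessian $O(\|\mu\|+\epsilon)$, and it vanishes for $\|\mu\|\ge2\sqrt\epsilon$. Hence $\Phi$ is convex for small $\epsilon$, with a bounded Lipschitz Hessian $H$. Uniformly for bounded $y$,
$$H(\epsilon y)=\mathrm{Id}+\epsilon\left(T(y,\cdot,\cdot)-A-\tfrac12\|y\|^2\mathrm{Id}-yy^T\right)+O(\epsilon^2).\tag{10}$$

*Step 5: i.i.d. sources.* Let $Q_\epsilon$ attain $c_{\rm iid}[H]$, and let $\mu$ be its mean. By the definition of $q_0$,
$$\tfrac12\mathbb E_{Q_\epsilon}\|x-\mu\|^2\le V+g^T\mu-\mathbb E_{Q_\epsilon}q_0.\tag{11}$$
Comparison with $Q_0$ gives
$$V-\epsilon\alpha\le c_{\rm iid}[H]\le\sigma\left(V+g^T\mu-\mathbb E_{Q_\epsilon}q_0\right)+O(\|\mu\|+\epsilon)\,\mathbf 1\{\|\mu\|\le2\sqrt\epsilon\}.$$
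Since $q_0\ge0$ on $K$ and $\sigma\|\mu\|\le\sqrt\epsilon$, this forces $\sigma\to1$. For small $\epsilon$ we then have $1-\sigma\ge\|\mu\|^2/(4\epsilon)$, so the same display gives $\|\mu\|^2/\epsilon=O(\|\mu\|+\epsilon)$. Thus $\mu=O(\epsilon)$, and consequently $\mathbb E_{Q_\epsilon}q_0=O(\epsilon)$.

Every sequence $\epsilon\to0$ therefore has a subsequence along which $\mu/\epsilon\to y$ and $Q_\epsilon\to Q\in\mathcal Q$. Note that $\frac12\mathbb E_Q\|x\|^2=V$. Along this subsequence, (10) and (11) give
$$\limsup\frac{c_{\rm iid}[H]-V}\epsilon\le g^Ty+\tfrac12\mathbb E_Q\left[T(x,x,y)-x^TAx\right]-\tfrac V2\|y\|^2\le F(Q)-\tfrac12\mathbb E_Qx^TAx.$$
By (9), $c_{\rm iid}[H]\le V+\epsilon(1-\alpha)+o(\epsilon)$.

*Step 6: a cycle.* Play $a_1,a_2,a_3$ in this order, each for time $\epsilon$. The orbit has average zero, so $\gamma=\epsilon y+O(\epsilon^2)$, where $y$ traverses the triangle with centroid $0$ and sides $a_1,a_2,a_3$. Along it $\|y\|\le R$, and the midpoint of side $i$ is $(a_{i-1}-a_{i+1})/6$.

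The average of $\gamma^T(x-\gamma)$ is zero, so the average of $\frac12\|x-\gamma\|^2$ is $V+O(\epsilon^2)$. The average of $\frac12T(y,x,x)$ is $G(T)$. By (3), (10) and (8),
$$c_{\rm ML}[H]\ge V+\epsilon\left(G(T)-\alpha-R^4\right)-O(\epsilon^2)\ge V+\epsilon(2-\alpha)-O(\epsilon^2).$$
For small $\epsilon$ this exceeds $c_{\rm iid}[H]$, and Lemma 3 completes the proof. ■

## 5 Examples

### 5.1 Outcomes in a Ball

Suppose $\|x\|\le B$ on $K$. Enlarging $K$ to the whole ball can only increase (2). The proof of Theorem 2 applies to the enlarged set, since it uses only the values of $I$ on $M$. On the ball, $\mathbb E_Q\|x-\mu_Q\|^2\le B^2-\|\mu_Q\|^2$, with equality for distributions on the two ends of a chord. Taking the chord along a top eigenvector of $I(\mu)$ evaluates $c_{\rm iid}$ for the ball. We obtain
$$c_{\rm ML}\le\tfrac12\max_{\mu\in M}\|I(\mu)\|\,(B^2-\|\mu\|^2),$$
with equality if $K$ contains the sphere of radius $B$. For admissible sequences, this is the sharp form of the coefficient $\frac12\max\|I(\mu)\|\,(B+\max\|\mu\|)^2$ in Theorem 1 of Kotłowski and Grünwald (2011).

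### 5.2 Gaussian Distribution, Fixed Covariance

Here there is no gap for any $K$. We may assume $I=\mathrm{Id}$. For a closed $\pi$, linear test functions give $\mathbb Ex=\mathbb E\mu=:m\in M$. The test function $\frac12\|\mu-m\|^2$ then gives
$$\mathbb E\|x-\mu\|^2=\mathbb E\|x-m\|^2-\mathbb E\|\mu-m\|^2\le2c_{\rm iid}.$$

### 5.3 Trinomial Distribution

Each outcome records the counts of three categories in six trials. Thus $k=2$ and $L=\frac12\sum_{i=1}^3(x_i-\mu_i)^2/\mu_i$, where subscripts now denote coordinates. Take the unrestricted case with
$$K=\{(1,2,3),\ (3,1,2),\ (2,3,1)\}.$$
Write $\mu_i=2+d_i$, so that $\sum d_i=0$ and $|d_i|\le1$. Under the unique $Q$ with mean $\mu$, the variance of $x_i$ is
$$v_i=\tfrac23+\tfrac13(d_{i+2}-d_{i+1})-d_i^2\le1-d_i^2.$$
Hence $\sum v_i=2-\|d\|^2$ and $\sum v_id_i=-\sum d_i^3$. It follows that
$$\sum_i\frac{v_i}{2+d_i}=1-\frac{\|d\|^2}2+\frac14\sum_id_i^2\Big(d_i+\frac{v_i}{2+d_i}\Big)\le1-\frac{\|d\|^2}4.$$
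So $c_{\rm iid}=\frac12$.

Now play the three outcomes in the listed order, each for a short time $\tau$. Every coordinate of $x$ cycles through $3,2,1$. Up to $O(\tau^2)$, each $d_i$ rises from $-2\tau/3$ to $\tau/3$, rests, and falls back. The average of $(x_i-\mu_i)^2/\mu_i$ is then $\frac13+\frac\tau{36}+O(\tau^2)$. The cycle has coefficient $\frac12+\frac\tau{24}+O(\tau^2)$, so $c_{\rm ML}>c_{\rm iid}$. Playing the same outcomes in the reverse order gives $\frac12-\frac\tau{24}+O(\tau^2)$.

### 5.4 Independent Poisson Distributions

For $k$ independent Poisson counts, $L=\frac12\sum_j(x_j-\mu_j)^2/\mu_j$. Let $k$ be large, and put $A=k^3$ and $b=\lceil A\sqrt{(\log k)/k}\,\rceil$. We take the unrestricted case with outcomes $x^{(0)}=(1,\ldots,1)$ and, for $1\le i\le k$,
$$x^{(i)}_j=1+A\,\mathbf 1\{j=i\}+b\,\mathbf 1\{j<i\}.$$
Let $Q$ have weights $q_i$, and set $s_j=\sum_{i>j}q_i$. Using $A\ge b$,
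$$2\,\mathbb E_QL\le\sum_j\frac{A^2q_j+b^2s_j}{1+Aq_j+bs_j}\le kb+\frac{A^2}b\sum_j\log\frac{1+bs_{j-1}}{1+bs_j}.$$
The last sum is at most $\log(1+b)$, so $c_{\rm iid}=O(A\sqrt{k\log k})$.

Take a cycle of period $\log k$. Play $x^{(1)},\ldots,x^{(k)}$ in order, each for time $k^{-2}$, and then $x^{(0)}$ for the rest of the period. The weight of each $x^{(i)}$, $i\ge1$, in $\gamma$ is always at most $2k^{-2}$. At the start of burst $j$, the weights with $i\ge j$ have decayed to $O(k^{-3})$, so $\gamma_j=O(\sqrt{k\log k})$.

During burst $j$ we have $\gamma_j'\ge A/2$, so $\gamma_j$ reaches at least $k/2$. The burst contributes at least
$$\int\frac{(\gamma_j')^2}{\gamma_j}\,ds\ge\frac A2\int\frac{d\gamma_j}{\gamma_j}\ge\Big(\frac14-o(1)\Big)A\log k$$
to $\int2L\,ds$. Thus $c_{\rm ML}=\Omega(kA)$, and $c_{\rm ML}/c_{\rm iid}=\Omega(\sqrt{k/\log k})$.

### 5.5 Open Problem

Let $\Gamma(C)$ be the supremum of $c_{\rm ML}/c_{\rm iid}$ over exponential families, in the unrestricted case with $K=C$. This is an affine invariant of the convex body $C$, with values in $[1,k]$. It equals $1$ exactly for ellipsoids, and it equals $k$ for simplices. Does it have a direct geometric description? Does it equal $k$ for every polytope?

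## 6 ML and Regularized ML

Throughout this section we consider the unrestricted case. Suppose a plug-in strategy predicts with $\theta_t=\theta(\bar x_t)+d\in\Theta_0$. Its loss on $x_{t+1}$ exceeds that of ML by
$$-d^T(x_{t+1}-\bar x_t)+\left[\psi(\theta_t)-\psi(\theta(\bar x_t))-d^T\bar x_t\right].\tag{12}$$
By compactness and convexity of $\Theta_0$, the bracket lies between $\lambda\|d\|^2$ and $\lambda'\|d\|^2$, for constants $\lambda,\lambda'>0$.

As a benchmark we use the *last-step minimax* strategy $P_{\rm LS}$ of Takimoto and Warmuth (2000). It chooses $\theta_t\in\Theta_0$ to minimize the largest increase in regret over $x_{t+1}\in K$.

**Proposition 4** $\mathcal R(P_{\rm LS};n)\le c_{\rm iid}\log n+O(1)$.

**Proof:** Let $\Lambda$ be a Lipschitz constant of $L$ in its first argument, and put $\mu=\bar x_t$. For large $t$, every $d=u/(t+1)$ with $\|u\|\le\Lambda$ is feasible. By Proposition 1 and (12), it increases the regret by
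$$\frac{L(\mu,x_{t+1})-u^T(x_{t+1}-\mu)}{t+1}+O(t^{-2}).$$
The minimax theorem gives
$$\min_{\|u\|\le\Lambda}\max_{x\in K}\{L(\mu,x)-u^T(x-\mu)\}=\max_Q\{\mathbb E_QL(\mu,x)-\Lambda\|\mu_Q-\mu\|\}\le c_{\rm iid}.$$
Summing over $t$ proves the claim. ■

So a correction $u(\bar x_t)/(t+1)$ to the ML estimator removes the gap. If $u$ is the gradient of a smooth function, however, (4) and (12) show that the correction changes the regret by only $O(1)$ on every sequence. This covers maximum a posteriori estimation with a smooth positive prior, for any $K$. We now allow corrections of any size and without smoothness.

Following the terminology of Abernethy et al. (2014), call a plug-in strategy *gradient-based* if for each $t$ there is a Lipschitz function $G_t$ on $C$ with the following property: $\theta_t=\nabla G_t(\bar x_t)$ whenever $\bar x_t$ is an interior point at which $G_t$ is differentiable.

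This class includes every strategy that maximizes $\log P_\theta(x^t)-r_t(\theta)$ over $\Theta_0$, for arbitrary data-independent penalties $r_t$, convex or not. Indeed, each maximizer is a subgradient at $\bar x_t$ of
$$G_t(\mu)=\max_{\theta\in\Theta_0}\{\theta^T\mu-\psi(\theta)-r_t(\theta)/t\}.$$
It also includes the posterior mean of $\theta$ under any prior $W$ on $\Theta_0$, for which $G_t(\mu)=t^{-1}\log\int e^{t(\theta^T\mu-\psi(\theta))}dW(\theta)$.

**Theorem 6** *Let $K=C=M$. Every gradient-based strategy $P$ satisfies*
$$\mathcal R(P;n)\ge(c_{\rm ML}-o(1))\log n,$$
*where the $o(1)$ term does not depend on $P$.*

**Proof:** Fix $\epsilon>0$. Shrink $C$ slightly towards an interior point, obtaining $C'$. Applying this map to both $\mu$ and $x$ preserves closedness. So if the shrinkage is small enough, the value of (2) for $C'$ is at least $c_{\rm ML}-\epsilon$. Take $\rho,v,w_t,x_t$ from Proposition 3, applied with $K=M=C'$.

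Let $\kappa$ be a smooth density that is positive exactly on a small open ball about zero, with $C'+\mathrm{supp}\,\kappa\subset\mathrm{int}\,C$. Draw a single $\zeta\sim\kappa$ independently, and present the outcomes $x_t+\zeta$. If the ball is small enough, Propositions 1 and 3 show that ML has expected regret at least $(c_{\rm ML}-3\epsilon)\log n-O(1)$.

It remains to show that the expected value $\Delta_t$ of (12) is at least $-o(1/t)$, uniformly in $P$. Define
$$p_t(\mu)=\mathbb E\,\kappa(\mu-\bar x_t),\qquad J_t(\mu)=\mathbb E\left[\kappa(\mu-\bar x_t)(x_{t+1}-\bar x_t)\right].$$
Then $p_t$ is the density of the observed average $\bar x_t+\zeta$. The field $d_t=\nabla(G_t-\psi^*)$ exists almost everywhere on $C$, and its norm is at most the diameter of $\Theta_0$. By (12),
$$\Delta_t\ge\int_C\left(\lambda p_t\|d_t\|^2-d_t^TJ_t\right)d\mu.$$

Put $p=\kappa*\rho$ and $J=\kappa*(\rho v)$. The field $J$ is smooth, divergence-free, and compactly supported in $\mathrm{int}\,C$. Integration by parts gives $\int d_t^TJ\,d\mu=0$, and so
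$$\Delta_t\ge\int_Ce_t\,d\mu,\qquad e_t=\lambda p_t\|d_t\|^2-d_t^T(J_t-J).$$

Given $w$, the difference $\bar x_t-w_t$ has mean zero, second moment $O(1/t)$ and fourth moment $O(t^{-2})$. It is also conditionally independent of $x_{t+1}$. In $J_t$ we may therefore replace $x_{t+1}$ by its conditional mean $w_t+v(w_t)+O(1/t)$. A Taylor expansion around $\bar x_t=w_t$ then gives
$$p_t=p+O(1/t),\qquad J_t=J+O(1/t),$$
uniformly in $\mu$. In particular, $te_t$ is bounded below by a constant.

Fix $\mu$. If $p(\mu)>0$, then for large $t$,
$$e_t(\mu)\ge-\frac{\|J_t(\mu)-J(\mu)\|^2}{4\lambda p_t(\mu)}=-O(t^{-2}).$$
If $p(\mu)=0$, then $\mu-w_t$ is almost surely outside the open ball, where $\kappa$ and all its derivatives vanish. In that case $J(\mu)=0$ and $\kappa(\mu-\bar x_t)=O(\|\bar x_t-w_t\|^4)$. Hence $J_t(\mu)=O(t^{-2})$, and again $e_t(\mu)\ge-O(t^{-2})$.

None of these lower bounds depends on $P$. Dominated convergence gives $\Delta_t\ge-o(1/t)$, uniformly in $P$. Summing over $t$ and letting $\epsilon\to0$ completes the proof. ■

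Combine Theorems 4 and 6 with Proposition 4, taking $K$ to be a solid simplex. For every $k$ and $\epsilon>0$, there is then a $k$-dimensional family in which, for all large $n$, every gradient-based strategy $P$ satisfies
$$\mathcal R(P;n)\ge(k-\epsilon)\,\mathcal R(P_{\rm LS};n).$$
Because Theorem 6 is uniform in $P$, this holds even if the regularizers are chosen with knowledge of $n$.

## 7 Conclusions and Further Work

We determined the leading term of the worst-case regret of the ML strategy. It exceeds the largest i.i.d. value by a factor of at most $k$, and this factor is optimal. Ellipsoids are the only convex outcome sets on which the two values agree for every family. On convex outcome sets, the excess is shared by all regularized versions of ML, and a plug-in strategy can avoid it only by not being gradient-based.

Besides the problem in Section 5.5, two questions remain. First, we have not treated sequences whose averages keep leaving $M$, for which the constraint $\Theta_0$ may be active infinitely often. Second, Theorem 6 uses a continuous shift of the data. For discrete outcomes we have ruled out smooth priors, but we do not know whether irregular, time-varying regularizers can do better.

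## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

V. Bangert. Minimal measures and minimizing closed normal one-currents. *Geometric and Functional Analysis*, 9, 1999.

O. E. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

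G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain. Lagrangian graphs, minimizing measures and Mañé's critical values. *Geometric and Functional Analysis*, 8, 1998.

Y. Freund. Predicting a binary sequence almost as well as the optimal biased coin. In *COLT*, 1996.

N. Gravin, Y. Peres, and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. In *ICALP*, 2017.

P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. In *COLT*, 2005.

P. Grünwald and W. Kotłowski. Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. In *ISIT*, 2010.

O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21, 1996.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

W. Kotłowski and P. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *COLT*, PMLR 19:457–476, 2011.

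W. Kotłowski, P. Grünwald, and S. de Rooij. Following the flattened leader. In *COLT*, 2010.

R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity*, 9, 1996.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

E. Takimoto and M. Warmuth. The last-step minimax algorithm. In *ALT*, 2000.
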